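\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fr}[1]{(\ref{#1})}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Series and ratio empirical Bayes rules cannot attain the minimax regret in truncation parameter families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical way to build an empirical Bayes rule is to expand the Bayes rule in a basis and to obtain the coefficients from a random linear system. We ask how well the best basis can do. We consider truncation parameter families, which include the uniform and Pareto distributions, under squared error loss and with an arbitrary prior on a compact parameter interval. With $N$ past observations, the smallest worst-case regret of a series rule, defined by one linear system for the whole sample space, is of exact order $N^{-1/2}$. The basis, the truncation level and the regularization are nonrandom but otherwise arbitrary. The same order holds for ratios of two linear estimators. The minimax regret is of order $N^{-2/3}$ and is attained by an explicit monotone rule without tuning parameters. An oracle choice among polynomially many series rules improves on $N^{-1/2}$ by at most a factor $\ln^3N$. The main tool is a lower bound for series rules which is not tied to a particular mixing distribution and does not require the random matrix to be close to its mean.\\

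{\bf AMS Subject Classification: 62C12, 62G05, 62G20}
\end{abstract}

\section{Introduction}

In the empirical Bayes (EB) problem, the pairs $(X_1,\theta_1),\dots,(X_{N+1},\theta_{N+1})$ are independent, each $\theta_i$ has an unknown prior $G$, and $X_i$ has a known mixing (conditional) density $q(x\mid\theta_i)$. Only the $X_i$ are observed, and $\theta_{N+1}$ is to be estimated under squared error loss. With $y=X_{N+1}$, a statistician who knew $G$ would use
\begin{equation}\label{bayes}
t_G(y)=\frac{\int\theta\,q(y\mid\theta)\,dG(\theta)}{\int q(y\mid\theta)\,dG(\theta)}=\frac{\Psi_G(y)}{p_G(y)}.
\end{equation}
The excess risk, or regret, of a rule $\widehat t$ built from $X_1,\dots,X_N$ is
\begin{equation}\label{regret}
R_N(\widehat t,G)=\EE_G\,\LL(\widehat t,G),\qquad \LL(f,G)=\int\big(f(y)-t_G(y)\big)^2p_G(y)\,dy .
\end{equation}

There are two classical ways to estimate \fr{bayes} without estimating $G$. The first estimates $\Psi_G$ and $p_G$ by linear statistics and divides, as in Singh~(1979), Nogami~(1988) and Tiwari and Zalkikar~(1990). The second expands $t_G$ itself in a basis and minimizes an unbiased estimate of the prior risk, which leads to a linear system. Its development has largely been a search for the right basis. Robbins~(1983) used linear functions, Pensky and Ni~(2000) polynomials, Pensky and Alotaibi~(2005) and Benhaddou and Pensky~(2013) wavelets, and Benhaddou and Connell~(2021) generalized Laguerre functions. The last of these papers is our starting point.

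The optimality statements for the second approach concern the risk at a point near which $p_G$ and $\Psi_G$ are smooth. For the uniform and Pareto distributions, the first two examples of Benhaddou and Connell~(2021), this is a restriction on the prior, because every atom of $G$ produces a jump of $p_G$. For these two families Nogami~(1988) and Tiwari and Zalkikar~(1990) obtained the rate $N^{-1/2}$ under conditions on the prior. Faster rates were obtained under smoothness conditions by Datta~(1991), Ma and Balakrishnan~(2000) and Benhaddou and Pensky~(2013). Sharp results on the regret over all priors on an interval have mostly concerned the Poisson and normal models (Polyanskiy and Wu~(2021), Jana, Polyanskiy, Teh and Wu~(2023), Chen and Wu~(2026)).

The present work asks whether \emph{any} basis makes the series approach minimax when the prior is unrestricted. For the truncation parameter families of Section~\ref{sec:ex}, and for the class of all priors on a compact parameter interval, the answer is no.
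\begin{itemize}
\item The best series rule has worst-case regret of exact order $N^{-1/2}$, and so does the best ratio rule (Theorem~\ref{th:half}). A series rule may use any nonrandom basis, truncation level, weight function and ridge matrix, provided that the same linear system serves for all $y$.
\item If the rule is chosen from $L$ series rules, even with knowledge of $G$, the worst-case regret is at least of order $N^{-1/2}\ln^{-3}(NL)$, as long as $\ln L\le N^{1/10}$ (Theorem~\ref{th:lib}).
\item The minimax regret is of order $N^{-2/3}$. It is attained by minimizing the same risk estimate over monotone functions instead of a linear span (Theorem~\ref{th:mono}). On three-point priors, which already force the rate $N^{-1/2}$ on series rules, this rule has regret $O(N^{-1}\ln N)$.
\end{itemize}

The exponents $1/2$ and $2/3$ are familiar from the comparison of linear and nonlinear estimators of a function of bounded variation; see Nemirovskii, Polyak and Tsybakov~(1985), Donoho, Johnstone, Kerkyacharian and Picard~(1996) and Donoho and Johnstone~(1998). Those arguments rely on the linearity of the estimator in the data. A series EB rule is not linear, since it inverts a random matrix. For a general basis this matrix need not be close to its mean, so the rule cannot simply be linearized either. We get around this with a ghost sample and a dimension count, which give a general lower bound for series rules (Theorem~\ref{th:gen}). Within EB theory the closest negative result known to us is that of Shen and Wu~(2022), who showed that Robbins' ratio rule for the Poisson model is polynomially suboptimal for heavy-tailed priors. The bounds below hold for entire classes of rules.

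\subsection{Layout of the paper}

Section 2 defines series and ratio rules, describes the truncation parameter families and constructs the monotone rule. Section 3 states the results and discusses their scope. Section 4 is an appendix with the proofs.

\subsection{Notation}

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $\II(\cdot)$ for an indicator. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a finite set. Once a reference density $p_0$ is fixed, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p_0)$, while $\|\cdot\|_G$ is the norm of $L^2(p_G)$. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, on the prior or on the rule. The relation $a_N\asymp b_N$ means that $c\le a_N/b_N\le C$ for all large $N$.

\section{Estimation algorithms}

Suppose that, for a function $f$, one can find a function $U_f$ such that
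\begin{equation}\label{U}
\int U_f(x)\,q(x\mid\theta)\,dx=\theta\int f(x)\,q(x\mid\theta)\,dx\qquad\mbox{for all }\theta .
\end{equation}
Then $\EE_GU_f(X)=\int f\,\Psi_G$, so the criterion
\begin{equation}\label{crit}
\widehat{\LL}(f)=N^{-1}\sum_{i=1}^N\big[f^2(X_i)-2U_f(X_i)\big]
\end{equation}
is unbiased for $\LL(f,G)-\|t_G\|_G^2$. Minimizing it over the span of $\varphi_1,\dots,\varphi_M$, with a ridge parameter $\delta$, gives the coefficients
\begin{equation}\label{ridge}
\widehat{\Theta}=(\widehat{\bf A}+\delta{\bf I})^{-1}\widehat{\bf C},\qquad
\widehat A_{lk}=N^{-1}\sum_{i=1}^N\varphi_l(X_i)\varphi_k(X_i),\qquad
\widehat C_l=N^{-1}\sum_{i=1}^NU_{\varphi_l}(X_i).
\end{equation}
With Laguerre functions $\varphi_l$ this is the estimator of Benhaddou and Connell~(2021).

\subsection{Series rules and ratio rules}

Our lower bounds apply to a class much wider than \fr{ridge}.

\begin{definition}\label{def:series}
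Let $M\ge1$, let $\varphi$, $\psi$ and $U$ be measurable $\RR^M$-valued functions, let ${\bf P}$ be an $M\times M$ matrix and let ${\bf v}\in\RR^M$. All of these are nonrandom and may depend on $N$, and the coordinates of $\varphi$ are square integrable under the marginals considered. The associated \emph{series rule} is $\widehat t(y)=\varphi(y)^T\widehat\Theta$, where
\begin{equation}\label{system}
\Big({\bf P}+\sum_{i=1}^N\psi(X_i)\varphi(X_i)^T\Big)\widehat\Theta={\bf v}+\sum_{i=1}^NU(X_i).
\end{equation}
If the matrix is singular, the loss $\LL(\widehat t,G)$ is taken to be infinite.
\end{definition}

The estimator \fr{ridge} has $\psi=\varphi$, ${\bf P}=N\delta{\bf I}$ and ${\bf v}=0$. The definition also covers weighted versions of \fr{crit}, arbitrary quadratic penalties and shrinkage towards a fixed rule. The level $M$ may exceed $N$, the basis may be unbounded or discontinuous, and $U$ need not satisfy \fr{U}.

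\begin{definition}\label{def:ratio}
A \emph{ratio rule} is $\widehat t(y)=\widehat\Psi(y)/\widehat p(y)$, where
\[
\widehat\Psi(y)=u_0(y)+\sum_{i=1}^Nu(y,X_i),\qquad \widehat p(y)=v_0(y)+\sum_{i=1}^Nv(y,X_i),
\]
and $u_0,u,v_0,v$ are nonrandom measurable functions which may depend on $N$. Division by zero gives $+\infty$. The ratio may be truncated to a nonrandom closed interval that contains all parameter values compatible with $y$.
\end{definition}

\subsection{Examples and derivation of the functions $U_f(x)$}\label{sec:ex}

Let $\theta$ range over a compact interval $[\theta_-,\theta_+]$ with $\theta_-<\theta_+$. We call $q$ a \emph{truncation parameter family} if there is a continuous strictly monotone function $H$, positive and continuously differentiable with $H'\ne0$ on $[\theta_-,\theta_+]$, such that $H(X)$ is uniform on $(0,H(\theta))$ given $\theta$.

\begin{example}
The uniform density $q(x\mid\theta)=\theta^{-1}\II(0<x<\theta)$, with $\theta_->0$, corresponds to $H(x)=x$.
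\end{example}

\begin{example}
The Pareto density $q(x\mid\theta)=\alpha\theta^\alpha x^{-\alpha-1}\II(x>\theta)$, with $\alpha>0$ known and $\theta_->0$, corresponds to $H(x)=x^{-\alpha}$.
\end{example}

\begin{example}
The shifted exponential density $q(x\mid\theta)=e^{\theta-x}\II(x>\theta)$ corresponds to $H(x)=e^{-x}$.
\end{example}

The regret and both classes of rules are invariant under a one-to-one transformation of $X$ and under a change of sign of $\theta$. After rescaling $H$, we may therefore work in the \emph{standard form}
\begin{equation}\label{std}
X\mid\vartheta\ \sim\ \mbox{uniform on }(0,\vartheta),\qquad \vartheta\in[1,b],\qquad\theta=\kappa(\vartheta).
\end{equation}
Here $b>1$, and $\kappa$ is extended linearly to $[0,1]$, so that $\kappa\in C^1[0,b]$ and $\kappa'>0$. Let $\PP$ be the set of all priors on $[1,b]$ and $\PP_J$ the set of those supported on at most $J$ points. In the model \fr{std}, constants may depend on $b$ and $\kappa$.

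The marginal $p_G(x)=\int\vartheta^{-1}\II(\vartheta>x)\,dG(\vartheta)$ is nonincreasing and at most one. The posterior given $x$ is proportional to $\vartheta^{-1}\II(\vartheta>x)\,dG(\vartheta)$, so $t_G$ is nondecreasing. Where $p_G=0$ we put $t_G=\kappa(b)$. Elsewhere Fubini's theorem gives
\begin{equation}\label{tform}
t_G(x)=\kappa(x)+\frac1{p_G(x)}\int_x^b\kappa'(z)p_G(z)\,dz .
\end{equation}
Equation \fr{U} reads $\int_0^\vartheta U_f=\kappa(\vartheta)\int_0^\vartheta f$ and is solved by
\begin{equation}\label{Uform}
U_f(x)=\kappa(x)f(x)+\kappa'(x)\int_0^xf(z)\,dz .
\end{equation}

\subsection{The monotone rule}

Let $\widehat t_\uparrow$ minimize \fr{crit}, with $U_f$ from \fr{Uform}, over all nondecreasing $f$ with values in $[\kappa(1),\kappa(b)]$. The idea of minimizing an unbiased risk estimate over monotone rules is taken from Jana, Polyanskiy, Teh and Wu~(2023), who used it in the Poisson model.

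The minimizer is explicit. Let $0=X_{(0)}<X_{(1)}<\dots<X_{(N)}$ be the order statistics. Since $\kappa'>0$, the criterion does not increase when $f$ is replaced by $f_i=f(X_{(i)})$ on each interval $(X_{(i-1)},X_{(i)}]$. For such step functions $N\widehat\LL(f)=\sum_i[(f_i-Y_i)^2-Y_i^2]$, where
\[
Y_i=\kappa(X_{(i)})+\big(X_{(i)}-X_{(i-1)}\big)\sum_{j\ge i}\kappa'(X_{(j)}).
\]
Thus $\widehat t_\uparrow$ is the isotonic regression of $Y_1,\dots,Y_N$, truncated to $[\kappa(1),\kappa(b)]$ and continued as a constant beyond $X_{(N)}$. For the uniform distribution on its original scale,
\[
Y_i=X_{(i)}+(N-i+1)\big(X_{(i)}-X_{(i-1)}\big),
\]
which is an order statistic plus a normalized spacing.

\section{Minimax convergence rates and adaptivity}

Benhaddou and Connell~(2021) measure a rule by $\EE(\widehat t(y)-t_G(y))^2$ at a fixed $y$. The regret \fr{regret} is the average of this quantity over the next observation, and we take its supremum over priors.

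\subsection{A lower bound for a general mixing distribution}

In this subsection $q$ is arbitrary, $\GG$ is a finite set of priors and $K\ge2$ is a constant.

\medskip\noindent
{\bf Assumption A.1.} There is a probability density $p_0$ such that $p_0/2\le p_G\le3p_0/2$ and $|t_G|\le K$ for all $G\in\GG$.

\medskip\noindent
{\bf Assumption A.2.} There is a set $D$ with $\int_Dp_0\ge1/K$ outside which the marginals $p_G$, $G\in\GG$, coincide. There are at most $K$ priors in $\GG$, called anchors, such that at every $x\in D$ the Bayes rules of some two anchors differ by at least $1/K$.

\medskip\noindent
{\bf Assumption A.3.} There are $\rho>0$, pairs $G_j,G_j'\in\GG$ and orthonormal functions $\chi_j\in L^2(p_0)$, $j=1,\dots,m$, such that
\[
|\langle t_{G_j}-t_{G_j'},\chi_j\rangle|\ge\rho,\qquad
\|t_{G_j}-t_{G_j'}\|+\|(p_{G_j}-p_{G_j'})/p_0\|\le K\rho .
\]

\begin{theorem}\label{th:gen}
Let Assumptions A.1--A.3 hold and put $r_*=\rho^2\wedge(m/N)$. There are constants $c$ and $C$, depending only on $K$, such that if $N\ge C$ and $r_*\ge CN^{-1}\ln N$, then every series rule satisfies
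\[
\max_{G\in\GG}\ {\Pr}_G\big(\LL(\widehat t,G)\ge c\,r_*\big)\ge c .
\]
\end{theorem}

\begin{remark}
To get a lower bound $m/N$ for all estimators from Assouad's lemma, one needs a cube of $2^m$ priors in which $m$ perturbations can be combined freely. For series rules it is enough that each perturbation be available separately, possibly at a different prior. Because the bound holds with positive probability, it is unaffected by changing the rule on an event of probability $o(1)$, such as a rare event on which the matrix is singular. The proof never uses the fact that $t_G$ is a posterior mean. It applies to any real-valued function on the sample space that is estimated through a system of the form \fr{system}.
\end{remark}

\subsection{The best rate of series and ratio rules}

\begin{theorem}\label{th:half}
For every truncation parameter family, as $N\to\infty$,
\[
\inf_{\mbox{\scriptsize\rm series rules}}\ \sup_{G\in\PP}R_N(\widehat t,G)\ \asymp\ N^{-1/2},\qquad
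\inf_{\mbox{\scriptsize\rm ratio rules}}\ \sup_{G\in\PP}R_N(\widehat t,G)\ \asymp\ N^{-1/2}.
\]
The lower bounds already hold over $\PP_3$ for series rules and over $\PP_5$ for ratio rules. Both upper bounds are attained by \fr{ridge} with the indicators of $\lceil\sqrt N\rceil$ equal subintervals of $(0,b]$ and $\delta=1/N$.
\end{theorem}

In practice $M$ and $\delta$ are chosen from the data. The next result bounds the loss of the best of $L$ series rules, and hence the loss of every method of selecting one of them.

\begin{theorem}\label{th:lib}
For every truncation parameter family there are constants $c$ and $C$ such that the following holds. If $N\ge C$ and $\ln L\le N^{1/10}$, then for any series rules $\widehat t^{(1)},\dots,\widehat t^{(L)}$ there is a prior $G\in\PP$, supported on at most $C\ln(NL)$ points, for which
\[
{\Pr}_G\Big(\min_{l\le L}\LL(\widehat t^{(l)},G)\ge\frac{c}{\sqrt N\,\ln^3(NL)}\Big)\ge1-\frac1N .
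\]
\end{theorem}

\subsection{Convergence rate and minimax optimality}

\begin{theorem}\label{th:mono}
For every truncation parameter family and all $N\ge2$ and $J\ge1$,
\begin{equation}\label{monoup}
\sup_{G\in\PP}R_N(\widehat t_\uparrow,G)\le CN^{-2/3},\qquad
\sup_{G\in\PP_J}R_N(\widehat t_\uparrow,G)\le C\,\frac{J\ln N}{N}.
\end{equation}
Moreover, every EB rule $\widehat t$ satisfies $\sup_{G\in\PP}R_N(\widehat t,G)\ge cN^{-2/3}$.
\end{theorem}

\begin{remark}
Theorems \ref{th:half} and \ref{th:mono} show that the rate $N^{-1/2}$ of Nogami~(1988) and Tiwari and Zalkikar~(1990) cannot be improved uniformly over $\PP$ by any choice of kernels or basis, although it is not the minimax rate. This does not conflict with faster rates at points where the marginal is smooth. Nor does it help series rules to assume that $G$ has a density. Indeed, carry out the construction in the proof with a smaller $b$, and spread each atom over a short interval to its right. The new marginal is at least $p_G/2$, and as the intervals shrink, the marginal converges in $L^1$ and the Bayes rule converges in $L^2(p_G)$. The bound in probability of Theorem~\ref{th:gen} therefore persists with smaller constants.
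\end{remark}

\begin{remark}
Benhaddou and Connell~(2021) suggest obtaining adaptivity either by a data-driven choice of $M$ or by thresholding. By Theorem~\ref{th:lib}, any global choice of the basis, $M$ and $\delta$ from polynomially many candidates leaves a worst-case regret of at least $cN^{-1/2}\ln^{-3}N$. To reach $N^{-2/3}$ by selection, one needs at least $\exp(cN^{1/18})$ series rules. We do not claim that the exponents $3$ and $1/18$ are sharp. Thresholding selects among $2^M$ rules and is not excluded.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:mono} uses standard tools. Its rates parallel those for monotone densities (Birg\'e~(1987)) and for isotonic regression with a piecewise constant signal (Chatterjee, Guntuboyina and Sen~(2015)). The proof of \fr{monoup} needs only that $\kappa$ and $x\kappa'(x)$ be bounded. It therefore also covers the uniform and Pareto distributions with $0<\theta\le\theta_+$, which is the Pareto range in Benhaddou and Connell~(2021), when the rule is truncated to that range. All lower bounds carry over to this larger class of priors.
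\end{remark}

\begin{remark}
Definition~\ref{def:series} does not include rules that solve a different system of size $M\ge2$ at each $y$, such as local polynomial or local wavelet versions. It also does not include nonlinear post-processing of the fitted series, such as truncation or monotonization. Finally, no suboptimality is claimed for the beta, exponential, Rayleigh and Weibull examples of Benhaddou and Connell~(2021), whose marginals are smooth for every prior.
\end{remark}

\section{Appendix}

We use two known results. The first follows from the convex distance inequality (Talagrand~(1995), Theorem 4.1.1). The second is the local limit theorem for Bernoulli sums (see Pitman~(1997)).

\begin{lemma}\label{lem:tal}
Let $\epsilon$ be a random vector with independent coordinates in $[0,1]$, and let $F$ be convex and $1$-Lipschitz. Then, for all real $s$ and $u\ge0$,
\[
\Pr(F(\epsilon)\le s)\,\Pr(F(\epsilon)\ge s+u)\le e^{-u^2/4}.
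\]
\end{lemma}

\begin{lemma}\label{lem:llt}
If $S$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2>0$, then, for an absolute constant $C$ and all integers $j$,
\[
\big|\sigma\Pr(S=j)-(2\pi)^{-1/2}e^{-(j-\mu)^2/(2\sigma^2)}\big|\le C/\sigma .
\]
\end{lemma}

\noindent
{\bf A common sample for all priors.} Let Assumption A.1 hold and fix a series rule. Let $Z_1,\dots,Z_{2N}$ have density $p_0$ and let $V_1,\dots,V_{2N}$ be uniform on $(0,1)$, all independent. For $G\in\GG$ put
\[
\epsilon_i^G=\II\Big(V_i>\frac{p_G(Z_i)}{2p_0(Z_i)}\Big).
\]
Call $Z_i$ \emph{retained} if $\epsilon_i^G=0$ and \emph{discarded} otherwise. Given the $Z_i$, the $\epsilon_i^G$ are independent with means in $[1/4,3/4]$. The number $n_G$ of retained points is binomial with parameters $2N$ and $1/2$, so
\begin{equation}\label{bin}
(3N)^{-1}\le\Pr(n_G=N)\le N^{-1/2}.
\end{equation}
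Let $\widehat t_G$ be obtained from \fr{system} with the sums taken over the retained points, and put
\[
e_G=\|\widehat t_G-t_G\|^2+N^{-1}\sum_{i=1}^{2N}\epsilon_i^G\,(\widehat t_G-t_G)^2(Z_i),
\]
with $e_G=\infty$ if the matrix is singular. Given $\epsilon^G$, the points are independent. The retained ones have density $p_G$, and the discarded ones have density $2p_0-p_G\le3p_G$. Hence, given $n_G=N$, the function $\widehat t_G$ is distributed as the series rule under $G$. Since $p_0\le2p_G$, on this event
\begin{equation}\label{five}
\EE\big[e_G\mid\epsilon^G,\mbox{ retained points}\big]\le5\,\LL(\widehat t_G,G).
\end{equation}

For $r>0$ define the event $E_G=\{n_G=N,\ e_G\le r\}$. For a set $D$, let $\Pr(\cdot\mid\FF_D)$ denote probability with respect to the $V_i$ for which $Z_i\in D$, all other variables being held fixed. Finally, put
\[
d^2(G,G')=\|t_G-t_{G'}\|^2+N^{-1}\sum_{i=1}^{2N}\Big[(t_G-t_{G'})^2+\frac{(p_G-p_{G'})^2}{p_0^2}\Big](Z_i).
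\]
The next lemma is the main step. It says that a series rule of accuracy $r$ can follow changes of the Bayes rule in only about $Nr$ directions.

\begin{lemma}\label{lem:key}
Let Assumption A.1 hold. Fix an outcome of $(Z_i,V_i)_{i\le 2N}$, a set $D$, numbers $\eta,\Delta\in(0,1]$ and an orthonormal system $\{\chi_j\}$ in $L^2(p_0)$. Let $\GG'\subset\GG$ be a nonempty set of priors whose marginals coincide outside $D$ and which all satisfy $\Pr(E_G\mid\FF_D)\ge\eta$. Suppose that $\GG'$ contains $J$ anchors such that, at every $x\in D$, the Bayes rules of some two of them differ by at least $\Delta$. Put $r'=r+N^{-1}\ln(e/\eta)$. Then there are numbers $\omega_j\ge0$ such that
\begin{equation}\label{key1}
\sum_j\omega_j^2\le CJ\Delta^{-2}Nr'
\end{equation}
and, for all $G,G'\in\GG'$ and all $j$,
\begin{equation}\label{key2}
|\langle t_G-t_{G'},\chi_j\rangle|\le\omega_j\,d(G,G')+C\sqrt{r'} .
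\end{equation}
The constant $C$ depends only on $K$.
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lem:key}.} The proof has three steps.

{\bf An affine subspace.} Let $\mathcal I=\{i:Z_i\in D\}$. The retained points outside $D$ are the same for all $G\in\GG'$. Let ${\bf B}$ and ${\bf c}$ be the matrix and the right-hand side of \fr{system} formed from these points together with \emph{all} $Z_i$, $i\in\mathcal I$. For $G\in\GG'$, the coefficient vector $\Theta$ of $\widehat t_G$ satisfies
\begin{equation}\label{affine}
{\bf B}\Theta-\sqrt N\sum_{i\in\mathcal I}\alpha_i\,\psi(Z_i)+\sqrt N\sum_{i\in\mathcal I}\beta_i\,U(Z_i)={\bf c},
\end{equation}
where $\alpha_i=N^{-1/2}\epsilon_i^G\,\widehat t_G(Z_i)$ and $\beta_i=N^{-1/2}\epsilon_i^G$.

Regard \fr{affine} as $M$ linear equations in the $M+2|\mathcal I|$ unknowns $(\Theta,\alpha,\beta)$. Since $\Pr(E_G\mid\FF_D)>0$, some matrix ${\bf B}-\sum_{i\in\mathcal I}\epsilon_i\psi(Z_i)\varphi(Z_i)^T$ is invertible. Hence the columns of ${\bf B}$ and the vectors $\psi(Z_i)$, $i\in\mathcal I$, span $\RR^M$, and the equations have rank $M$. The map $(\Theta,\alpha,\beta)\mapsto(\varphi^T\Theta,\alpha,\beta)$ therefore sends their solution set onto an affine subspace $z_*+\mathcal M$ of the Hilbert space $\mathcal H=L^2(p_0)\oplus\RR^{\mathcal I}\oplus\RR^{\mathcal I}$, with
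\begin{equation}\label{dim}
\dim\mathcal M\le2|\mathcal I| .
\end{equation}
This subspace depends neither on $G\in\GG'$ nor on the $V_i$, $i\in\mathcal I$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$ and let $Q$ be the projection onto its orthogonal complement. Denote by $u_i$ and $u_i'$, $i\in\mathcal I$, the standard bases of the second and third summands of $\mathcal H$. In this proof $\|\cdot\|$ also denotes the norm of $\mathcal H$.

{\bf Distance to the subspace.} For $G\in\GG'$ and $\epsilon\in\RR^{\mathcal I}$ put
\[
z_G(\epsilon)=t_G+N^{-1/2}\sum_{i\in\mathcal I}\epsilon_i\big(t_G(Z_i)u_i+u_i'\big),\qquad
F_G(\epsilon)=\|Q(z_G(\epsilon)-z_*)\| .
\]
On $E_G$, the point $(\widehat t_G,\alpha,\beta)$ lies in $z_*+\mathcal M$, and its squared distance from $z_G(\epsilon^G)$ is at most $e_G\le r$. Thus $F_G(\epsilon^G)\le\sqrt r$ with conditional probability at least $\eta$. The function $F_G$ is convex and Lipschitz with constant $\{(1+K^2)/N\}^{1/2}$. By Lemma~\ref{lem:tal},
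\[
\Pr\Big(F_G(\epsilon^G)\ge\sqrt r+u\sqrt{(1+K^2)/N}\ \Big|\ \FF_D\Big)\le1\wedge\eta^{-1}e^{-u^2/4},
\]
and integration gives $\EE[F_G^2(\epsilon^G)\mid\FF_D]\le Cr'$. Let $\bar z_G$ be the conditional mean of $z_G(\epsilon^G)$. The $\epsilon_i^G$ are conditionally independent with variances at least $3/16$. Splitting the second moment into squared mean and variance, we obtain
\begin{equation}\label{mv}
\|Q(\bar z_G-z_*)\|^2\le Cr',\qquad
\sum_{i\in\mathcal I}\|t_G(Z_i)Qu_i+Qu_i'\|^2\le CNr' .
\end{equation}

{\bf Dimension count.} For each $i\in\mathcal I$, take two anchors whose Bayes rules differ at $Z_i$ by at least $\Delta$. Both $Qu_i$ and $Qu_i'$ are linear combinations of the two corresponding vectors $t_G(Z_i)Qu_i+Qu_i'$, with coefficients at most $K/\Delta$ in absolute value. Summing the second bound in \fr{mv} over the anchors gives
\[
\sum_{i\in\mathcal I}\big(\|Qu_i\|^2+\|Qu_i'\|^2\big)\le CJ\Delta^{-2}Nr' .
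\]
The vectors $\chi_j,u_i,u_i'$ are orthonormal in $\mathcal H$, so the squared norms of their images under $\Pi$ add up to at most $\dim\mathcal M$. By \fr{dim},
\[
\sum_j\|\Pi\chi_j\|^2\le2|\mathcal I|-\sum_{i\in\mathcal I}\big(\|\Pi u_i\|^2+\|\Pi u_i'\|^2\big)
=\sum_{i\in\mathcal I}\big(\|Qu_i\|^2+\|Qu_i'\|^2\big).
\]
Finally,
\[
\langle t_G-t_{G'},\chi_j\rangle=\langle\bar z_G-\bar z_{G'},\Pi\chi_j\rangle+\langle Q(\bar z_G-\bar z_{G'}),\chi_j\rangle .
\]
The last term is at most $C\sqrt{r'}$ in absolute value by \fr{mv}. The conditional mean of $\epsilon_i^G$ is $1-p_G(Z_i)/(2p_0(Z_i))$, so $\|\bar z_G-\bar z_{G'}\|\le Cd(G,G')$. The lemma follows with $\omega_j=C\|\Pi\chi_j\|$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:gen}.} Put $\gamma=1/(24K)$ and take $D$ from Assumption A.2. Given $\FF_D$, the count $n_G$ is a constant plus a sum of $|\mathcal I|$ independent Bernoulli variables with means in $[1/4,3/4]$. Its conditional mean $\mu_G$ has expectation $N$ and variance at most $N/2$, and $\EE|\mathcal I|\ge2N/K$. By Chebyshev's inequality, for large $N$ we have $|\mu_G-N|\le\sqrt{N/\gamma}$ and $|\mathcal I|\ge N/K$ with probability at least $1-\gamma$. On this event Lemma~\ref{lem:llt} gives, for large $N$,
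\[
\Pr(n_G=N\mid\FF_D)\ge2c_1N^{-1/2},\qquad c_1=c_1(K)>0 .
\]

Put $c_2=\gamma c_1/2$. Suppose that $r_0>0$ satisfies $\Pr_G(\LL(\widehat t,G)\ge r_0)\le c_2$ for all $G\in\GG$. It suffices to show that then $r_0\ge cr_*$. Take $r=5r_0/c_2$. By \fr{bin}, \fr{five} and Markov's inequality,
\[
\Pr(n_G=N,\ e_G>r)\le2c_2N^{-1/2}.
\]
Hence $\Pr(n_G=N,\ e_G>r\mid\FF_D)\le c_1N^{-1/2}$ with probability at least $1-\gamma$. Call $G$ \emph{good} if $\Pr(E_G\mid\FF_D)\ge\eta$, where $\eta=c_1N^{-1/2}$. We have shown that each $G$ is good with probability at least $1-2\gamma$.

By Assumption A.3, $\EE\,d^2(G_j,G_j')\le3K^2\rho^2$. Call $j$ \emph{usable} if $G_j$ and $G_j'$ are good and $d^2(G_j,G_j')\le3K^2\rho^2/\gamma$. Each $j$ is usable with probability at least $1-5\gamma$. So, with probability at least $1-10\gamma-2K\gamma\ge1/2$, at least $m/2$ indices are usable and all anchors are good.

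Fix such an outcome and apply Lemma~\ref{lem:key} to the good priors, with $\Delta=1/K$. For usable $j$, \fr{key2} gives $\rho\le C\rho\,\omega_j+C\sqrt{r'}$. Either $r'\ge c\rho^2$, or $\omega_j\ge c$ for all usable $j$, and then \fr{key1} gives $r'\ge cm/N$. In both cases $r+CN^{-1}\ln N\ge r'\ge cr_*$. If the constant in the hypothesis on $r_*$ is large enough, this yields $r_0\ge cr_*$. $\Box$

\medskip\noindent
{\bf A family of discrete priors.} From now on we work in the model \fr{std}. Let $0<w\le(b-1)/2$, and let $k\ge1$ and $m\ge2$ be integers. Divide $[1,1+w]$ into $k$ equal blocks with centers $x_1,\dots,x_k$, and put $h=w/(2km)$. For $s\in\{1,\dots,m\}^k$ and $x>0$ define
\begin{equation}\label{family}
p_s(x)=\lambda\Big[\II(x<b)+\frac1{4k}\sum_{j=1}^k\big\{\II(x<x_j-s_jh)+\II(x<x_j+s_jh)\big\}\Big],
\end{equation}
where $\lambda^{-1}=b+1/2+w/4$ does not depend on $s$. This is the marginal of a prior $G_s\in\PP_{2k+1}$, whose Bayes rule we denote by $t_s$. Let $p_0=1/b$ on $(0,b)$. Since $2/3\le\lambda b\le1$ and $\lambda\le p_s\le3\lambda/2$ on $(0,b)$, Assumption A.1 holds.

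For $a=1,\dots,m-1$ define the cells and functions
\[
I_{j,a}=[x_j-(a+1)h,\,x_j-ah)\cup[x_j+ah,\,x_j+(a+1)h),
\]
\[
\chi_{j,a}(x)=\sqrt{b/(2h)}\ \sgn(x-x_j)\,\II(x\in I_{j,a}).
\]
The $\chi_{j,a}$ are orthonormal in $L^2(p_0)$. Say that $I_{j,a}$ \emph{separates} $s$ and $s'$ if $s_j\wedge s_j'\le a<s_j\vee s_j'$. On each separating cell $p_s-p_{s'}=\pm\lambda(4k)^{-1}\sgn(x-x_j)$, and off these cells $p_s=p_{s'}$.

\begin{lemma}\label{lem:fam}
One can choose $w$, depending only on $b$ and $\kappa$, so that the following holds. Let $p$ and $\tilde p$ be convex combinations of the densities \fr{family}, with Bayes rules $t$ and $\tilde t$, and let $g=p-\tilde p$. Then, on $(0,b)$,
\begin{equation}\label{fam1}
|t-\tilde t\,|\le C\Big(|g|+\int|g|\Big),
\end{equation}
\begin{equation}\label{fam2}
\sgn(g(x))\big(\tilde t(x)-t(x)\big)\ge c\,|g(x)|\qquad\mbox{whenever }|g(x)|=\sup|g| .
\end{equation}
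In particular, if $I_{j,a}$ separates $s$ and $s'$, then
\begin{equation}\label{fam3}
|t_s-t_{s'}|\ge c/k\ \mbox{ on }I_{j,a},\qquad|\langle t_s-t_{s'},\chi_{j,a}\rangle|\ge c\sqrt h/k .
\end{equation}
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lem:fam}.} By \fr{tform},
\[
\tilde t(x)-t(x)=\frac{g(x)}{p(x)\tilde p(x)}\int_x^b\kappa'\tilde p-\frac1{p(x)}\int_x^b\kappa'g ,
\]
which gives \fr{fam1}. The function $g$ vanishes outside $[1,1+w]$. On that interval $\int_x^b\kappa'\tilde p\ge\lambda(b-1)\min\kappa'/2$, while the second term is at most $Cw\sup|g|$ in absolute value, with $C$ independent of $w$. For small $w$ this proves \fr{fam2}, and \fr{fam3} is a special case. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:half}.} We prove the two lower bounds and then the common upper bound.

{\bf Lower bound for series rules.} Take $k=1$ and $m=\lceil\sqrt N\rceil$ in \fr{family}, so that $G_1,\dots,G_m\in\PP_3$ and $h\asymp N^{-1/2}$. By \fr{fam3}, Assumption A.2 holds with $D=\bigcup_aI_{1,a}$ and anchors $G_1$ and $G_m$. By \fr{fam1} and \fr{fam3}, Assumption A.3 holds for the $m-1$ pairs $(G_a,G_{a+1})$ and the functions $\chi_{1,a}$, with $\rho=c\sqrt h$. The constant $K$ depends only on $b$ and $\kappa$. Theorem~\ref{th:gen} now applies with $r_*\asymp N^{-1/2}$.

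{\bf Lower bound for ratio rules.} Keep the same priors and put
\[
G^-=G_1,\qquad G^+=G_m,\qquad G_a^0=G_a,\qquad G_a^\pm=(G_a+G^\pm)/2 .
\]
All of them belong to $\PP_5$. Let $I_a^-$ be the left half of $I_{1,a}$. By \fr{fam2}, there is $c_0>0$ such that, at any $y\in I_a^-$, the Bayes rules of $G^-$ and $G^+$ differ by at least $c_0$, and so do those of $G_a^\nu$ and $G_{a+1}^\nu$ for $\nu\in\{0,-,+\}$. After decreasing $c_0$, all these values lie in $[\kappa(y)+c_0,\kappa(b)-c_0]$. This follows from \fr{tform} and from the fact that the posterior at $y$ gives mass at least $1/6$ to $[1,1+w]$. So whenever the error of the rule at $y$ is less than $c_0$, truncation is inactive and $\widehat p(y)\ne0$.

Let $R$ be the maximal regret of the rule over $\PP_5$. We may assume that $R\le c_1N^{-1/2}$ for a small constant $c_1$. Write $R_G(y)=\EE_G(\widehat t(y)-t_G(y))^2$, so that $\int_0^bR_G\le CR$ for each of our priors. Consider the function which equals
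\[
R_{G^-}(y)+R_{G^+}(y)+m^{-1}\sum_\nu\big[R_{G_a^\nu}(y)+R_{G_{a+1}^\nu}(y)\big]\qquad\mbox{on }I_a^- .
\]
Its integral over $\bigcup_aI_a^-$, a set of length at least $w/4$, is at most $CR$. Fix $a$ and $y\in I_a^-$ at which it is at most $CR$.

We realize the sample as follows. Draw $N$ pairs $(Z_i,Z_i')$ of independent points from $p_0$. Let $X_i=Z_i$ if $\epsilon_i=1$ and $X_i=Z_i'$ if $\epsilon_i=0$, where, given the pairs, the $\epsilon_i$ are independent Bernoulli variables with means
\[
\frac12+\frac b2\big(p_G(Z_i)-p_G(Z_i')\big)\in[1/4,3/4].
\]
Then the $X_i$ are independent with density $p_G$. By Markov's inequality we can fix the pairs so that three conditions hold: the conditional mean squared errors at $y$ are at most $CR$ under $G^\pm$; they are at most $CmR$ under the six priors $G_a^\nu,G_{a+1}^\nu$; and at most $C\sqrt N$ pairs have a point in $I_{1,a}$. All probabilities below are conditional on these pairs.

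The vector $W=(\widehat\Psi(y),\widehat p(y))$ is now a constant plus $\sum_i\epsilon_i(\alpha_i,\beta_i)$ for some $\alpha,\beta\in\RR^N$. Put $\sigma^2=|\alpha|^2+|\beta|^2$. The mean $\mu_G$ of $W$ is affine in $G$, and $\EE_G|W-\mu_G|^2\le\sigma^2$. The marginals of $G_a^\nu$ and $G_{a+1}^\nu$ differ only on $I_{1,a}$, so the Cauchy--Schwarz inequality gives $|\mu_{G_a^\nu}-\mu_{G_{a+1}^\nu}|\le C\sigma N^{1/4}$.

If $c_1$ is small, then under each of the six priors there is an outcome with error at most $c_0/3$ and $|W-\mu_G|\le2\sigma$. For each $\nu$ we thus obtain vectors $(\tau v,v)$ and $(\tau'v',v')$ within $C\sigma N^{1/4}$ of each other, with $v\ne0$, $|\tau-\tau'|\ge c_0/3$ and $|\tau'|\le C$. Since
\[
|\tau-\tau'|\,|v|\le|\tau v-\tau'v'|+|\tau'|\,|v'-v| ,
\]
it follows that $0<|v|\le C\sigma N^{1/4}$. Hence $\sigma>0$, and the second coordinate of each $\mu_{G_a^\nu}$ is at most $C\sigma N^{1/4}$ in absolute value. As $G^\pm=2G_a^\pm-G_a^0$, the same holds for $\mu_{G^\pm}$.

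Under $G^\pm$, put $\tau_\pm=t_{G^\pm}(y)$ and $T=\widehat\Psi(y)-\tau_\pm\widehat p(y)$. This is an affine function of independent Bernoulli variables with means in $[1/4,3/4]$. Hence $\EE T^4\le C(\EE T^2)^2$ and $\EE T^2\ge\frac3{16}|\alpha-\tau_\pm\beta|^2$. By the Paley--Zygmund inequality, $|T|\ge|\alpha-\tau_\pm\beta|/4$ with probability at least an absolute constant $c_2>0$. On the other hand, by Chebyshev's inequality, for large $N$ and with probability greater than $1-c_2$,
\[
|T|=|\widehat t(y)-\tau_\pm|\,|\widehat p(y)|\le C\sqrt R\,\sigma N^{1/4}.
\]
So $|\alpha-\tau_\pm\beta|\le C\sqrt R\,\sigma N^{1/4}$ for both signs. Because $|\tau_+-\tau_-|\ge c_0$, we conclude that $\sigma\le C\sqrt R\,\sigma N^{1/4}$, that is, $R\ge cN^{-1/2}$.

{\bf Upper bound.} Divide $(0,b]$ into $M=\lceil\sqrt N\rceil$ intervals $B_l$ of length $h=b/M$, with indicators $\varphi_l$, and let $n_l$ be the number of observations in $B_l$. On $B_l$ the rule \fr{ridge} with $\delta=1/N$ equals
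\[
\widehat t_l=(n_l+1)^{-1}\sum_{i=1}^NU_{\varphi_l}(X_i),
\]
so it is both a series rule and a ratio rule. Let $\pi_l=\int_{B_l}p_G$, ignore the intervals with $\pi_l=0$, and put $\bar t_l=\pi_l^{-1}\int_{B_l}t_Gp_G$. Then
\[
\widehat t_l-\bar t_l=\frac{S_l-\bar t_l}{n_l+1},\qquad S_l=\sum_{i=1}^N\big[U_{\varphi_l}(X_i)-\bar t_l\varphi_l(X_i)\big].
\]
The summands of $S_l$ are centered. By \fr{Uform} they vanish to the left of $B_l$, are bounded by $C$ on $B_l$, and are bounded by $Ch$ to the right of $B_l$. Since $p_G$ is nonincreasing, the last region has probability at most $b\pi_l/h$. So each summand has variance at most $C\pi_l$, and $\EE(S_l-\bar t_l)^4\le C(1+N\pi_l)^2$. The binomial variable $n_l$ satisfies $\EE(n_l+1)^{-4}\le C(1+N\pi_l)^{-4}$. By the Cauchy--Schwarz inequality, the variance term is
\[
\sum_l\pi_l\,\EE(\widehat t_l-\bar t_l)^2\le C\sum_l\frac{\pi_l}{1+N\pi_l}\le\frac{CM}N .
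\]
Since $t_G$ is monotone and bounded and $p_G\le1$, the bias term $\sum_l\int_{B_l}(t_G-\bar t_l)^2p_G$ is at most $Ch$. The regret is the sum of the two terms, which is at most $CN^{-1/2}$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:lib}.} Use the family \fr{family} with
\[
k=\lceil\ln(18N^2L)\rceil,\qquad m=8v,\qquad v=\lceil\sqrt N\rceil .
\]
Then $k\asymp\ln(NL)$, $k\le CN^{1/10}$ and $h\asymp k^{-1}N^{-1/2}$. Let $r_0=c_1N^{-1/2}k^{-3}$, where $c_1$ is a small constant. Suppose, for a contradiction, that under every $G_s$ the smallest of the $L$ losses is less than $r_0$ with probability greater than $1/N$.

{\bf One rule succeeds for many priors.} Put $r=10r_0$, and let $E_s^{(l)}$ be the event $E_{G_s}$ for the $l$th rule. Apply \fr{five} to the rule with the smallest loss, which is determined by the retained points. Together with \fr{bin} this gives $\sum_l\Pr(E_s^{(l)})\ge1/(6N^2)$ for every $s$. Hence, for some $l$, the random set $\mathcal S=\{s:E_s^{(l)}\mbox{ occurs}\}$ satisfies
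\[
\EE|\mathcal S|\ge\frac{m^k}{6N^2L}\ge3e^{-k}m^k .
\]
Fix this $l$ and drop it from the notation.

We exclude two events. The first is that some cell $I_{j,a}$ contains more than $8Nh/b$ of the points $Z_i$, which is twice the expected number. By Chernoff's bound its probability is at most $km\,e^{-cNh}$. As $Nh\ge cN^{2/5}$, this is at most $e^{-k}$ for large $N$.

For the second event, let $\mathcal D$ be the collection of all sets $\bigcup_j\bigcup_{a_j\le a<a_j'}I_{j,a}$ with $1\le a_j\le a_j'\le m$, so that $|\mathcal D|\le m^{2k}$. Put $\eta=e^{-k}m^{-3k}$. For fixed $s$ and $D$, the probability that $E_s$ occurs while $\Pr(E_s\mid\FF_D)<\eta$ is at most $\eta$. So the probability that this happens for some $s$ and some $D\in\mathcal D$ is at most $e^{-k}$.

It follows that there is an outcome outside both events for which
\begin{equation}\label{large}
|\mathcal S|\ge e^{-k}m^k .
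\end{equation}
Fix it. Let $D\in\mathcal D$ be given by $a_j=\min_{s\in\mathcal S}s_j$ and $a_j'=\max_{s\in\mathcal S}s_j$. The marginals $p_s$, $s\in\mathcal S$, coincide outside $D$, and $\Pr(E_s\mid\FF_D)\ge\eta$ for all $s\in\mathcal S$. As anchors take at most $2k$ elements of $\mathcal S$ that attain these minima and maxima. By \fr{fam3}, Lemma~\ref{lem:key} applies with $\Delta=c/k$ and the system $\{\chi_{j,a}\}$. We have $\ln(e/\eta)\le Ck\ln N$ and $k^4\ln N=o(\sqrt N)$, so $r'\le11r_0$ for large $N$. Therefore
\begin{equation}\label{omsum}
\sum_{j,a}\omega_{j,a}^2\le Ck^3Nr_0\le Cc_1v,\qquad\sqrt{r'}\le C\sqrt{c_1}\,\frac{\sqrt h}k .
\end{equation}

{\bf Counting.} In each coordinate $j$, split $\{1,\dots,m\}$ into $v$ groups of $8$ consecutive integers. Call a group \emph{heavy} if it contains some $a\le m-1$ with $\omega_{j,a}^2>c_2/k$, and \emph{light} otherwise. Here $c_2$ is a second small constant.

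Let $s,s'\in\mathcal S$ be such that $s_j$ and $s_j'$ lie in the same group for every $j$. They are separated by at most $7k$ cells. Each of these has length $2h$ and contains at most $CNh$ of the points $Z_i$. Since $|p_s-p_{s'}|\le C/k$, \fr{fam1} gives $d^2(G_s,G_{s'})\le Ch/k$. If $s_j\ne s_j'$ and their group is light, then \fr{fam3}, \fr{key2} and \fr{omsum}, with $a=s_j\wedge s_j'$, give
\[
c\,\frac{\sqrt h}k\le C\big(\sqrt{c_2}+\sqrt{c_1}\big)\frac{\sqrt h}k .
\]
This is impossible if $c_1$ and $c_2$ are small. Hence the elements of $\mathcal S$ that lie in a given product of groups agree in all light coordinates.

Let $n_j$ be the number of heavy groups in coordinate $j$. By \fr{omsum}, $\sum_jn_j\le Cc_1kv/c_2$, which is at most $kv/8$ if $c_1$ is chosen small enough after $c_2$. Summing over all products of groups and using the inequality of arithmetic and geometric means, we find
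\[
|\mathcal S|\le\prod_{j=1}^k(v+8n_j)\le(2v)^k=4^{-k}m^k .
\]
This contradicts \fr{large}. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:mono}.} {\bf Upper bounds.} Fix $G$ and write $t=t_G$ and $p=p_G$. Let $f$ be nondecreasing with values in $[\kappa(1),\kappa(b)]$, and put $g=f-t$. Then $\widehat\LL(f)-\widehat\LL(t)=N^{-1}\sum_i\ell_f(X_i)$, where
\[
\ell_f(x)=g(x)\big\{g(x)+2t(x)-2\kappa(x)\big\}-2\kappa'(x)\int_0^xg,\qquad\EE\,\ell_f(X)=\|g\|_G^2 .
\]
The second term of $\ell_f(x)$ is the inner product in $L^2(p)$ of $g$ with $\zeta_x(z)=-2\kappa'(x)\II(z<x)/p(z)$. Since $p$ is nonincreasing,
\begin{equation}\label{hs}
\EE\|\zeta_X\|_G^2=4\int\kappa'(x)^2p(x)\int_0^x\frac{dz}{p(z)}\,dx\le4\int x\kappa'(x)^2dx\le C .
\end{equation}
In particular $\EE\,\ell_f^2(X)\le C\|g\|_G^2$. Also $|\ell_f|\le C$.

For $0<\sigma\le\kappa(b)-\kappa(1)$ define
\[
S(\sigma)=\sup_{\|g\|_G\le\sigma}\Big|N^{-1}\sum_i\ell_f(X_i)-\EE\,\ell_f(X)\Big|,\qquad
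\mathfrak R(\sigma)=\EE\sup_{\|g\|_G\le\sigma}\Big|N^{-1}\sum_i\xi_ig(X_i)\Big|,
\]
where the $\xi_i$ are independent random signs. Apply symmetrization and the contraction principle (Ledoux and Talagrand~(1991), Theorem 4.12) to the first term of $\ell_f$, and apply \fr{hs} to the second. This gives
\[
\EE S(\sigma)\le C\,\mathfrak R(\sigma)+C\sigma N^{-1/2}.
\]

We bound $\mathfrak R(\sigma)$ in two ways. Uniformly bounded monotone functions have $L^2$ bracketing entropy at most $C/\varepsilon$ at level $\varepsilon$ under every probability measure. The maximal inequality under bracketing (van der Vaart and Wellner~(1996), Theorem 2.7.5 and Lemma 3.4.2) therefore gives
\[
\mathfrak R(\sigma)\le C\big\{\sqrt{\sigma/N}+(\sigma N)^{-1}\big\}.
\]
If $G\in\PP_J$, then $\{p>0\}$ splits into at most $J$ intervals on each of which $t$ is constant and $g$ is nondecreasing. The vector $(g(X_i))_{i\le N}$ then lies in a product of at most $J$ monotone cones. The projection of a standard Gaussian vector onto the monotone cone in $\RR^n$ has expected squared norm $\sum_{i\le n}1/i$ (Amelunxen, Lotz, McCoy and Tropp~(2014)). Put $\Lambda=JN^{-1}\ln(eN)$. Comparing random signs with Gaussian variables, and then using symmetrization and contraction again, we get
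\[
\mathfrak R(\sigma)^2\le C\Lambda\ \EE\sup_{\|g\|_G\le\sigma}N^{-1}\sum_ig^2(X_i)\le C\Lambda\big\{\sigma^2+\mathfrak R(\sigma)\big\}.
\]
Hence $\mathfrak R(\sigma)\le C(\sigma\sqrt\Lambda+\Lambda)$.

Let $\sigma_0^2=C_1N^{-2/3}$ in general, and $\sigma_0^2=C_1\Lambda$ if $G\in\PP_J$. For a large constant $C_1$, these bounds give $\EE S(\sigma)\le\sigma^2/4$ whenever $\sigma\ge\sigma_0$. Talagrand's inequality for bounded empirical processes (see Bousquet~(2002)) states that
\[
\Pr\big(S(\sigma)\ge2\EE S(\sigma)+C\sigma\sqrt{u/N}+Cu/N\big)\le e^{-u},\qquad u>0 .
\]
So $\Pr(S(\sigma)\ge\sigma^2)\le e^{-cN\sigma^2}$ for $\sigma\ge\sigma_0$.

Suppose that $\|\widehat t_\uparrow-t\|_G>\sigma$, and let $f$ be the point of the segment from $t$ to $\widehat t_\uparrow$ with $\|f-t\|_G=\sigma$. By convexity, $f$ is admissible and $\widehat\LL(f)\le\widehat\LL(t)$, which forces $S(\sigma)\ge\sigma^2$. Integrating the tail bound gives $R_N(\widehat t_\uparrow,G)\le\sigma_0^2+C/N$, and \fr{monoup} follows.

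{\bf Lower bound.} Take $m=2$ and $k=\lceil N^{1/3}\rceil$ in \fr{family}, so that $h\asymp1/k$. By \fr{fam3} and Bessel's inequality, $\|t_s-t_{s'}\|^2$ is at least $ck^{-3}$ times the Hamming distance between $s$ and $s'$. If this distance is one, the $\chi^2$ divergence between $p_s$ and $p_{s'}$ is at most $Ck^{-3}$, so the divergence between the two samples is bounded by a constant. By Assouad's lemma (Tsybakov~(2009), Theorem 2.12), every estimator of $s$ has maximal expected Hamming error at least $ck$. Apply this to the $\widehat s$ that minimizes $\|\widehat t-t_{\widehat s}\|$. Since $\LL(\widehat t,G_s)\ge\|\widehat t-t_s\|^2/2\ge\|t_{\widehat s}-t_s\|^2/8$, we obtain $\max_sR_N(\widehat t,G_s)\ge ck^{-2}\ge cN^{-2/3}$. $\Box$

\end{document}
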